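# Counting the Strikes: A Short Proof of Backward Induction for Robust MDPs with Coupled Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Markov decision processes in which an adversary may alter the rewards and transition probabilities in at most $D$ stages. Mannor, Mebel and Xu (2012) showed, by way of an auxiliary stochastic game, that backward induction yields an optimal strategy. We derive their theorem from one telescoping identity and two sign checks. The proof needs no auxiliary game, no optimality theorem for MDPs, and no property of the value function beyond its defining formula. The same identity handles infinite horizons and fractional deviations.

## 1. Introduction

A robust Markov decision process (MDP) judges a strategy by its expected reward under the least favorable parameters in a given set. When the parameters of different states vary independently, the problem is solved by dynamic programming (Iyengar, 2005; Nilim & El Ghaoui, 2005). The solution, however, guards against everything going wrong at once. In the "Lightning Does Not Strike Twice" (LDST) model of Mannor et al. (2012), Nature has only a limited budget of deviations. Their central algorithmic result, Theorem 5 in that paper, states that the adaptive version of the model is solved by backward induction over the state and the remaining budget.

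The original proof has three steps. It builds a stochastic game with $2T$ stages and two kinds of states. It identifies this game with the LDST problem, referring to Filar & Vrieze (1996). It then verifies a Nash equilibrium by solving two MDPs, one for each player. The identification is more than a change of notation, because in the game Nature may spend budget while playing the nominal parameter, whereas in the problem nominal play is always free.

Later work also rests on state augmentation. Mannor et al. (2016) extend it to $k$-rectangular uncertainty sets. Grand-Clément (2026, Section 4.7.2) presents the LDST model through a pair of dynamic programming equations on the augmented states, and Farhi (2026) studies a global budget for uncertain action sets. One can also bypass the game by applying robust dynamic programming to the augmented states. That route requires the robust dynamic programming theorem, or an induction that reproves it. To reach the stated recursion it also requires monotonicity of the value in the budget, which removes the discrepancy just described.

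In this paper we avoid all of these steps. We write the expected reward as the claimed value plus a sum of one-stage residuals. This device is classical and we claim no credit for it. It is the martingale verification argument that goes back to Dubins & Savage (1965), and it underlies reward shaping (Ng et al., 1999) and the performance difference lemma (Kakade & Langford, 2002). Wang & Si (2025) use it for rectangular robust MDPs with average reward.

Our observation is that the identity holds for *any* way of counting the budget, truthful or not. Each player can therefore keep a separate count, and the two counts never have to be compared. This is why neither an equivalence of models nor a monotonicity lemma is needed.

Section 2 fixes the model. Section 3 states and proves the theorem. Section 4, on which that proof does not depend, treats infinite horizons and fractional deviations. Section 5 concludes.

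## 2. Preliminaries

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, $T$ a finite horizon, and $D\ge 0$ an integer. Write $[0:D]=\{0,\dots,D\}$. A *parameter* $u=(p,r)$ of state $s$ specifies a distribution $p(\cdot|s,a)$ on $\mathcal S$ and a reward $r(s,a)$ for every action $a$. Each state has an uncertainty set $\mathcal U_s$ of parameters, which contains a *nominal* parameter $u_s^0$. We do not need $\mathcal U_s$ to be convex.

The initial state $s_1$ has a given distribution. Stage $t$ proceeds as follows.

1. The decision maker picks $a_t\in\mathcal A$.
2. Nature, having seen $a_t$, picks $u_t=(p_t,r_t)\in\mathcal U_{s_t}$.
3. The reward $r_t(s_t,a_t)$ is paid, and $s_{t+1}$ is drawn from $p_t(\cdot|s_t,a_t)$.

Both players observe all earlier states, actions and parameters. Their strategies, denoted by $\pi$ and $\sigma$ respectively, may be history-dependent and randomized. Stage $t$ is a *deviation* if $u_t\ne u^0_{s_t}$. We call $\sigma$ *admissible* if it makes at most $D$ deviations whatever the decision maker does. The adaptive LDST problem, Problem 3 of Mannor et al. (2012), is

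$$
\max_{\pi}\ \inf_{\sigma\text{ admissible}} X(\pi,\sigma),
\qquad
X(\pi,\sigma)\triangleq\mathbb E\sum_{t=1}^T r_t(s_t,a_t).
\tag{1}
$$

That paper writes out the players' choices one stage at a time, as an alternating chain of maxima and minima. We prove a saddle-point inequality, so the value and the optimality of the strategy do not depend on which player commits first, or on whether they commit stage by stage.

## 3. The Finite-Horizon Adaptive Model

We first write the recursion compactly. For $s\in\mathcal S$ and $d\in[0:D]$, define a *menu* of pairs, each consisting of a parameter and a next budget:

$$
\mathcal M(s,d)\triangleq
\begin{cases}
\{(u_s^0,d)\}\ \cup\ \big(\mathcal U_s\times\{d-1\}\big), & d\ge 1,\\
\{(u_s^0,0)\}, & d=0.
\end{cases}
$$

Set $v_{T+1}\equiv 0$. For $t=T,\dots,1$ and $u=(p,r)$, let

$$
\begin{aligned}
q_t(s,e,a,u)&\triangleq r(s,a)+\sum_{s'}p(s'|s,a)\,v_{t+1}(s',e),\\
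v_t(s,d)&\triangleq\max_{a\in\mathcal A}\ \min_{(u,e)\in\mathcal M(s,d)}q_t(s,e,a,u),
\end{aligned}
\tag{2}
$$

and let $a_t^*(s,d)$ be any maximizing action. Splitting the minimum over the two parts of the menu gives exactly the recursion of Mannor et al. (2012).

As in that paper, the minima are assumed to be attained. The case $t=T$ then shows that the rewards available to Nature are bounded below. Each $v_t$ takes finitely many values, so all expectations below are well defined.

**Theorem 1** (Mannor et al., 2012, Theorem 5). *Let $\pi^*$ be the strategy that plays $a_t^*(s,d)$ at stage $t$ when the state is $s$ and $d$ deviations remain. Let $V\triangleq\mathbb E\,v_1(s_1,D)$. There is an admissible $\sigma^*$ such that, for every $\pi$ and every admissible $\sigma$,*

$$
X(\pi,\sigma^*)\ \le\ V\ \le\ X(\pi^*,\sigma).
$$

*In particular, $\pi^*$ is optimal for Problem 1, and the optimal value is $V$.*

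The intuition is to read $v_t$ as a forecast of the reward still to come. In expectation, the total reward is the first forecast plus all later revisions. By (2), the decision maker can prevent every downward revision, and Nature can prevent every upward one.

*Proof of Theorem 1.* Call a sequence $d_1=D,d_2,\dots,d_{T+1}$ in $[0:D]$ a *counter* if each $d_{t+1}$ is determined by the play up to and including $u_t$. For any strategies and any counter, put

$$
\Delta_t\triangleq q_t(s_t,d_{t+1},a_t,u_t)-v_t(s_t,d_t).
$$

Given the play up to $u_t$, the number $d_{t+1}$ is known and $s_{t+1}$ has law $p_t(\cdot|s_t,a_t)$. Hence

$$
\mathbb E\,\Delta_t=\mathbb E\,r_t(s_t,a_t)+\mathbb E\,v_{t+1}(s_{t+1},d_{t+1})-\mathbb E\,v_t(s_t,d_t).
$$

Summing over $t$ gives

$$
X(\pi,\sigma)=V+\sum_{t=1}^T\mathbb E\,\Delta_t.
\tag{3}
$$

*The decision maker's counter.* Let $\pi^*$ face an admissible $\sigma$, and let $d_t$ be $D$ minus the number of deviations before stage $t$. Then $(u_t,d_{t+1})\in\mathcal M(s_t,d_t)$. Since $a_t=a_t^*(s_t,d_t)$, the minimum of $q_t(s_t,e,a_t,u)$ over this menu equals $v_t(s_t,d_t)$. Thus $\Delta_t\ge0$, and (3) gives $X(\pi^*,\sigma)\ge V$.

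*Nature's counter.* Define $\sigma^*$ and its counter together: after seeing $a_t$, choose $(u_t,d_{t+1})\in\mathcal M(s_t,d_t)$ to minimize $q_t(s_t,d_{t+1},a_t,u_t)$, breaking ties by a fixed rule. This counter stays nonnegative, never rises, and drops at every deviation, so $\sigma^*$ is admissible. Whatever $a_t$ is, the minimum is at most $v_t(s_t,d_t)$ by (2). Thus $\Delta_t\le0$, and (3) gives $X(\pi,\sigma^*)\le V$. $\square$

The problem that starts at stage $t$ in state $s$ with $d$ deviations left is itself an instance of Problem 1. Its recursion is (2) with the stages renumbered. The theorem therefore also shows that $\pi^*$ is optimal from every $(t,s,d)$ onward, with value $v_t(s,d)$. The algorithm and its running time are those of Mannor et al. (2012).

## 4. Infinite Horizon and Continuous Deviations

Mannor et al. (2012) also formulate three infinite-horizon problems, which the same argument handles together. Assume that the rewards are bounded, and fix $\gamma\in(0,1)$, $\beta\in(0,1]$ and a real $D\ge0$. Let $c_s:\mathcal U_s\to[0,1]$ be a cost with $c_s(u_s^0)=0$. The objective and the admissibility constraint become

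$$
X(\pi,\sigma)\triangleq\mathbb E\sum_{t\ge1}\gamma^{t-1}r_t(s_t,a_t),
\qquad
\sum_{t\ge1}\beta^{t-1}c_{s_t}(u_t)\le D.
\tag{4}
$$

Taking $c_s$ to be the indicator of a deviation gives their Setup A when $\beta=1$, and their Setup B when $\beta<1$. Taking $c_s$ to be the fractional size of the deviation gives their continuous model. As in those formulations, Nature here chooses deterministically. Only finitely many histories can then occur by each stage, so no question of measurability arises.

For real $d\ge0$, the menu is now

$$
\mathcal M(s,d)\triangleq\big\{\big(u,\ (d-c_s(u))/\beta\big)\ :\ u\in\mathcal U_s,\ c_s(u)\le d\big\}.
$$

It is nonempty because the nominal parameter is free. Consider the equation

$$
\begin{aligned}
v(s,d)&=\max_{a\in\mathcal A}\ \inf_{(u,e)\in\mathcal M(s,d)}q(s,e,a,u),\\
q(s,e,a,u)&\triangleq r(s,a)+\gamma\sum_{s'}p(s'|s,a)\,v(s',e).
\end{aligned}
\tag{5}
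$$

As a map of $v$, the right-hand side is a $\gamma$-contraction in the supremum norm on the bounded functions on $\mathcal S\times[0,\infty)$. Hence (5) has a unique bounded solution.

**Theorem 2.** *Let $d_1=D$ and $d_{t+1}=(d_t-c_{s_t}(u_t))/\beta$. The strategy $\pi^*$ that plays a maximizer of (5) at $(s_t,d_t)$ maximizes the worst-case reward in Problem 4. The optimal value is $V\triangleq\mathbb E\,v(s_1,D)$.*

*Proof.* We have $\beta^td_{t+1}=D-\sum_{k\le t}\beta^{k-1}c_{s_k}(u_k)$. So the constraint in (4) holds exactly when $(u_t,d_{t+1})\in\mathcal M(s_t,d_t)$ for all $t$. For admissible $\sigma$, put $\Delta_t\triangleq q(s_t,d_{t+1},a_t,u_t)-v(s_t,d_t)$. Conditioning as before gives

$$
\mathbb E\,\Delta_t=\mathbb E\,r_t(s_t,a_t)+\gamma\,\mathbb E\,v(s_{t+1},d_{t+1})-\mathbb E\,v(s_t,d_t).
$$

Since $v$ is bounded, summing with weights $\gamma^{t-1}$ yields

$$
X(\pi,\sigma)=V+\sum_{t\ge1}\gamma^{t-1}\,\mathbb E\,\Delta_t.
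$$

Under $\pi^*$ every $\Delta_t$ is nonnegative, so $X(\pi^*,\sigma)\ge V$. Given $\varepsilon>0$, let Nature always choose a pair from the menu that comes within $\varepsilon$ of the infimum for the action played. This strategy is admissible and makes $\Delta_t\le\varepsilon$. It therefore holds every $\pi$ to at most $V+\varepsilon/(1-\gamma)$. Letting $\varepsilon\to0$ completes the proof. $\square$

## 5. Conclusion

We proved that backward induction solves the adaptive LDST problem, against all history-dependent randomized strategies and for uncertainty sets that need not be convex. The proof consists of identity (3), read once with each player's counter. With discount weights, the same identity gives the optimality equations for the infinite-horizon and continuous models. The non-adaptive model, the probabilistic guarantees and the discretization of a continuous budget are separate parts of Mannor et al. (2012), which we have not revisited.
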